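# Horizon-independent average bandwidth for packetized linear MPC with a constraint margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A remote model predictive controller (MPC) protects a constrained plant against packet loss by keeping a complete input trajectory in the actuator's buffer. We study how much of this buffer must be overwritten when a controller of horizon $N$ may change its plan arbitrarily at every step. The plant is linear, and the constraints are convex, bounded, known $2N$ steps ahead and tightened by a margin. We give two encoders that apply the controller's current input whenever a packet arrives and satisfy the constraints under every loss pattern. With an input margin $\varepsilon$, the first overwrites on average $O(\min\{N,\varepsilon^{-2}\})$ entries per input and step, whatever the plant order. A matching worst-case lower bound holds for all deterministic encoders. With a state margin $\rho$ and plant order $n$, the second sends only prefixes of trajectories, of average length $O(n^2\log^2N\,\log(N/\rho))$. The averages count delivered packets, and single packets can still have length of order $N$.

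## I. Introduction

When a controller is moved from the plant to a server, its commands may fail to arrive for an unknown length of time. Packetized MPC handles this by transmitting a whole input trajectory, which the actuator plays out during an outage [2], [3]. If the trajectory ends in an invariant set of a local controller, the constraints hold under arbitrary losses [4], [5]. The price is $N$ inputs per transmission.

Mingoia, Pezzutto, Barbosa and Umsonst [1] lower this price in two ways. They transmit only the first $h_1$ inputs of a multi-horizon trajectory, and they transmit less often. The first measure confines the plant to states from which the invariant set is reached in $h_1$ steps. The second delays the reaction to a new reference. Sparse packets have also been designed, for unconstrained plants [6]. These results leave open whether a long horizon, immediate reaction and safety under arbitrary losses together force the traffic to grow with $N$.

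This paper shows that, given a constraint margin, they do not. The buffer only has to contain *some* safe continuation of the input being applied, and a well-chosen continuation rarely needs to change. For linear plants with bounded convex constraints known $2N$ steps ahead, we prove the following.

1. With an input margin $\varepsilon$, an average of $3+20\varepsilon^{-2}$ overwritten entries per input and step suffices (Theorem 1).
2. With a state margin $\rho$, prefixes of average length $O(n^2\log^2N\,\log(N/\rho))$ suffice (Theorem 2).
3. With either encoder and time-invariant constraints, a suitable MPC for tracking reaches any eventually constant admissible reference under the network assumption of [1] (Theorem 3).
4. For deterministic encoders, the order $\min\{N,\varepsilon^{-2}\}$ is optimal over plants of arbitrary order (Theorem 4). For fixed order, the second bound is optimal in the worst case up to a factor polylogarithmic in $N$ (Proposition 1).

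The bounds concern averages, since large single packets cannot be avoided. During an outage the plant follows a safe trajectory, which need not be cost-optimal.

The closest mathematical work is on chasing nested convex bodies [7], [8]. In particular, Bhattacharya et al. [9] combine projections with a margin to bound $\ell_1$ movement under packing and covering constraints. Here the constraints are general, and the cost is the number of entries changed. The first encoder uses the potential argument of the perceptron [10]. The second uses the center-of-gravity method, as in [7] and in online tracking [11]. Its time grid is suggested by multi-horizon MPC [12], [13], and its accounting by hierarchical rebuilding in data structures [14]. The lower bound, like those in [8], [9], fixes one coordinate at a time against the algorithm.

Section II states the problem, and Section III collects the geometric tools. Sections IV and V present the encoders. Section VI treats tracking, and Section VII proves the lower bounds.

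*Notation:* $\mathbb B$ is the unit ball of $\|\cdot\|_\infty$ in the appropriate dimension, and $\oplus$ is the Minkowski sum. Constants in $O(\cdot)$ are absolute.

## II. Problem Definition

The plant and the smart actuator are
$$x_{t+1}=Ax_t+Bu_t,\qquad u_t=-Kx_t+b_t, \tag{1}$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $\Phi=A-BK$ is Schur stable. The vector $b_t$ is read from *slot* $t$ of a buffer, and its $m$ components are called *entries*. We write the state and input constraints as $(x_t,b_t)\in\mathcal C_t$.

Fix $N\ge2$ and divide time into *epochs* $\{jN,\dots,(j+1)N-1\}$. During epoch $j$ the terminal time is $T=(j+2)N$, so $N<T-t\le2N$. The buffer has slots up to $T$, and $b_s=b_T$ for $s>T$. Thus the last slot encodes a steady state, and it also initializes the slots added when an epoch begins. A packet overwrites some entries, and the actuator does no other computation besides (1).

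The cloud plans with the nominal model
$$z_{s+1}=\Phi z_s+Bv_s,\qquad (z_s,v_s)\in\mathcal Z_s. \tag{2}$$
The sets $\mathcal Z_s$ are compact, convex and known up to time $T$. Variables are scaled so that $\mathcal Z_s\subseteq\mathbb B$. The terminal set $\mathcal O\subseteq\bigcap_s\mathcal Z_s$ is compact, convex and invariant under $(z,v)\mapsto(\Phi z+Bv,v)$.

A *plan* from $(t,z)$ is a sequence $(v_t,\dots,v_T)$ that satisfies (2) with $z_t=z$ and $(z_T,v_T)\in\mathcal O$. It is continued by $v_s=v_T$ for $s>T$. The plans form a compact convex set $\mathcal Y(t,z)$. Every tail of a plan is again a plan, also in later epochs. Initially $z_0=x_0$, and the buffer holds a plan from $(0,x_0)$.

The nominal constraints are tightened as in tube MPC. Let $\mathcal E(\mathcal W)=\bigcup_{j\ge0}\bigoplus_{i=0}^j\Phi^i\mathcal W$. We say that there is an *input margin* $\varepsilon\in(0,1]$ if, for all $t$,
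$$\mathcal Z_t\oplus\big(\mathcal E(\varepsilon B\mathbb B)\times\varepsilon\mathbb B\big)\subseteq\mathcal C_t, \tag{3}$$
and a *state margin* $\rho\in(0,1]$ if, for all $t$,
$$\mathcal Z_t\oplus\big(\mathcal E(\rho\mathbb B)\times\{0\}\big)\subseteq\mathcal C_t. \tag{4}$$

The network model is that of [1]. We set $\theta_t=1$ if the controller packet for time $t$ arrives on time, and $\gamma_t=1$ if the plant packet of time $t$ does. Late packets are discarded. The plant packet contains the time stamp of the last controller packet received.

The cloud transmits for time $t$ only if $\gamma_{t-1}=1$. It then knows the fate of all its earlier packets, and it undoes any internal change made for a lost one. A time at which a controller packet is delivered is an *update*. The next assumption is needed only for tracking.

**Assumption 1.** $\gamma_{t-1}\theta_t=1$ for infinitely many $t$.

The cloud contains a *planner* and an *encoder*. The encoder supplies a nominal state $z_t$, and the planner proposes some $p\in\mathcal Y(t,z_t)$. Its first input $p_t$ is the *request*. The encoder then forms the packet. Once an epoch has had an update, the planner may also abstain, in which case nothing is sent.

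Proposals are otherwise arbitrary. In particular, a feasible solution of any horizon-$N$ MPC with constraints (2) and terminal set $\mathcal O$ is a valid proposal, whatever its cost or reference. After an outage, the planner may need the full horizon $T-t$.

**Problem 1.** Design a causal encoder that overwrites as little of the buffer as possible and, for every planner and loss pattern, satisfies:

- **(R1)** $(x_t,b_t)\in\mathcal C_t$ and $\mathcal Y(t,z_t)\ne\emptyset$ for all $t$.
- **(R2)** $b_t=p_t$ at every update, and $z_t=x_t$ as long as all earlier times were updates.

By (R2), without losses the closed loop is exactly the one obtained by transmitting every proposal in full.

## III. Preliminaries

### A. Classical facts

Let $S\subset\mathbb R^n$ be a convex body with centroid $\xi$.

- **(F1)** Every closed half-space containing $\xi$ contains at least a fraction $1/e$ of the volume of $S$ (Grünbaum [15]).
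- **(F2)** If $q\in S$, then $\xi+(\xi-q)/n\in S$ (Minkowski and Radon, see [16]).

The lower bounds use three more facts.

- **(F3)** Every $k$-dimensional linear subspace meets the cube $\frac12\mathbb B$ in a set of $k$-volume at least $1$ (Vaaler [17]).
- **(F4)** There is $\kappa>0$ such that, for every $k$, some orthogonal $G\in\mathbb R^{k\times k}$ satisfies $\|a\|_1+\|Ga\|_1\ge\kappa\sqrt k\|a\|_2$ for all $a$ (Kashin [18]).
- **(F5)** A $k\times k$ matrix of independent standard Gaussians has expected spectral norm at most $2\sqrt k$ [19].

### B. Deep points

A point $\xi$ is *$\beta$-deep* in a nonempty convex set $S$ if $\xi\in\beta q+(1-\beta)S$ for every $q\in S$. Such a point belongs to $S$. Put $\alpha=(n+1)^{-2}$.

**Lemma 1.**

(a) Let $S\subset\mathbb R^n$ be a convex body with centroid $\xi$. If $S'\subseteq S$ is compact and convex with $\operatorname{vol}S'>\frac78\operatorname{vol}S$, then $\xi$ is $\alpha$-deep in $S'$.

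(b) Let $P\subset\mathbb R^l\times\mathbb R^n$ be compact and convex, with slices $P_\eta=\{q:(\eta,q)\in P\}$. Let $\eta$ be $\beta$-deep in the projection of $P$ on $\mathbb R^l$. Then $\operatorname{vol}P_\eta\ge\beta^n\operatorname{vol}P_{\eta_1}$ for every $\eta_1$. If also $\xi$ is $\alpha$-deep in $P_\eta$, then $(\eta,\xi)$ is $\alpha\beta$-deep in $P$.

*Proof.* (a) Given $q\in S'$, we must show that $q'=\xi+(\xi-q)/(n(n+2))$ lies in $S'$. By (F2), $q^*=\xi+(\xi-q)/n\in S$. With $\lambda=1/(n+2)$, the body $(1-\lambda)S+\lambda q^*$ lies in $S$, has centroid $q'$, and has volume at least $e^{-1}\operatorname{vol}S$. If $q'\notin S'$, some closed half-space contains $q'$ and misses $S'$. Then (F1) gives $\operatorname{vol}S'\le(1-e^{-2})\operatorname{vol}S<\frac78\operatorname{vol}S$, a contradiction.

(b) For $\eta_1$ in the projection, choose $(\eta_2,q_2)\in P$ with $\eta=\beta\eta_1+(1-\beta)\eta_2$. Then $\beta P_{\eta_1}+(1-\beta)q_2\subseteq P_\eta$, which gives the volume bound. For $q_1\in P_{\eta_1}$, write
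$$\xi=\alpha\big(\beta q_1+(1-\beta)q_2\big)+(1-\alpha)q_3,\qquad q_3\in P_\eta.$$
This expresses $(\eta,\xi)$ as a convex combination of points of $P$ with weight $\alpha\beta$ on $(\eta_1,q_1)$. ∎

## IV. Horizon-independent encoding

### A. Information sent over the network

Both encoders send the whole proposal until the first update of an epoch. The delivered packet is the *key packet*. It has at most $2N+1$ slots, so it adds only a constant to the average traffic. Let $\tau$ be its time and $p^{\rm key}$ its content.

The first encoder keeps a backup plan $y\in\mathcal Y(\tau,z_\tau)$ and an auxiliary vector $g$ of the same size. The nominal state is the state generated by $y$. At time $\tau$ it sets $y=g=p^{\rm key}$.

**Algorithm 1** (a later update $t$ of the same epoch).

1. Let $\mathcal F_t$ be the set of plans in $\mathcal Y(\tau,z_\tau)$ that agree with $y$ before time $t$ and equal $p_t$ at time $t$.
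2. Replace $g$ by its Euclidean projection on $\mathcal F_t\oplus\frac\varepsilon2\mathbb B$.
3. Replace $y$ by a plan in $\mathcal F_t$ with $\|y-g\|_\infty\le\varepsilon/2$.
4. Send $b_t=p_t$. In the slots after $t$, overwrite each entry that differs from the corresponding entry of $g$ by more than $\varepsilon/2$ with that entry of $g$.

For polytopic constraints, steps 2 and 3 are a single quadratic program.

### B. Theoretical properties

**Theorem 1.** Under the input margin (3), Algorithm 1 satisfies (R1) and (R2). For every planner and loss pattern, the number of entries overwritten in an epoch that has an update is at most
$$3mN+\frac{2}{\varepsilon^2}\|p^{\rm key}-w\|_2^2\ \le\ mN\Big(3+\frac{20}{\varepsilon^2}\Big). \tag{5}$$
Here $w$ consists of the nominal inputs from time $\tau$ until just before the last update of the epoch, followed by the proposal of that update.

*Proof.* The set $\mathcal F_t$ is compact and convex. It contains the past of $y$ followed by $p$, so the algorithm is well defined. The tail of $y$ always belongs to $\mathcal Y(t,z_t)$.

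After every update at time $t$, we have $\|b_s-y_s\|_\infty\le\varepsilon$ for all $s\ge t$. The error $e_t=x_t-z_t$ satisfies $e_0=0$ and $e_{t+1}=\Phi e_t+B(b_t-y_t)$. Hence $e_t\in\mathcal E(\varepsilon B\mathbb B)$, and (3) gives (R1). At an update $b_t=y_t=p_t$, which gives (R2).

Within an epoch, the past of $y$ is never altered, whether or not packets are lost. Therefore the sets $\mathcal F_t$ decrease from one update to the next, and $w$ belongs to all of them.

Consider one projection, from $g$ to $g^+=g+\Delta$. The point $w-\frac\varepsilon2\operatorname{sign}\Delta$ lies in $\mathcal F_t\oplus\frac\varepsilon2\mathbb B$. The optimality condition for the projection thus gives $\langle\Delta,w-g^+\rangle\ge\frac\varepsilon2\|\Delta\|_1$. It follows that
$$\|g-w\|_2^2-\|g^+-w\|_2^2=\|\Delta\|_2^2+2\langle\Delta,w-g^+\rangle\ge\varepsilon\|\Delta\|_1 .$$
Summing over the epoch, the total $\ell_1$ movement of $g$ is at most $\|p^{\rm key}-w\|_2^2/\varepsilon$.

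An entry in a slot after $t$ is overwritten only if the corresponding entry of $g$ has moved by more than $\varepsilon/2$ since that entry was last written. This happens at most $2\|p^{\rm key}-w\|_2^2/\varepsilon^2$ times in total. The key packet and the later requests add at most $m(2N+1)+m(N-1)=3mN$ entries. Finally, $\|p^{\rm key}-w\|_2^2\le4m(2N+1)\le10mN$. ∎

No packet exceeds $2N+1$ slots, so the average traffic is $O(m\min\{N,\varepsilon^{-2}\})$ entries per step. The first bound in (5) is smaller when the executed inputs and the last proposal stay close to the key packet.

*Remark 1 (lost packets).* Suppose each transmitted packet is delivered with probability at least $p_{\rm d}$, conditionally on the past and on its content. Then the expected transmitted traffic, lost packets included, is at most $1/p_{\rm d}$ times the expected delivered traffic. This holds for both encoders.

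*Remark 2 (finite word length).* Run Algorithm 1 with $\varepsilon/2$ and round each number to within $\varepsilon/2$ on transmission, keeping the unrounded values in the cloud. An entry and its address then take $O(\log(mN/\varepsilon))$ bits. Property (R1) still holds, and (R2) weakens to:

- **(R2′)** As long as all times are updates, $z_{t+1}=\Phi z_t+Bp_t$ and $\|b_t-p_t\|_\infty\le\varepsilon$.

*Remark 3 (disturbances).* An additive disturbance in a compact set $\mathcal W\ni0$ is covered by adding $\mathcal E(\mathcal W)\times\{0\}$ to the left side of (3) or (4). By superposition, (R1) and the traffic bounds are unchanged. The planner must work on the nominal state, as in the basic scheme of [5]. Planners that reset this state from measurements are not covered.

## V. Multi-horizon encoding

The factor $\varepsilon^{-2}$ is large for small margins. The second encoder uses the plant order to obtain a logarithmic dependence on the margin. Each packet is a prefix of a plan, and it rejoins the buffered trajectory inside a small box.

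### A. Horizon division

Let $H$ be the least power of two with $H\ge2N$, and let $\Lambda$ be the least power of two with $\Lambda\ge66\,n\ln H$. Put $L=\lceil\log_\Lambda H\rceil$ and $h_i=\max\{1,H\Lambda^{-i}\}$ for $0\le i\le L$.

The *level* $d(c)$ of a time $c\in(T-2N,T]$ is the least $i$ such that $h_i$ divides $T-c$. Only $T$ has level $0$. The *parent* $\hat c$ of $c<T$ is the first later time of smaller level. We also write $\hat T=T+1$.

The *chain* at time $t$ consists of $t+1$ and its successive parents up to $T$. Once a time $c$ is on the chain, it stays there while $t<c$.

Define $\omega(c)=H\Lambda^{1-d(c)}$. For $c$ on the chain at time $t$,
$$\hat c-t\le\omega(c),\qquad\text{and moreover}\qquad \Omega:=\sum_{T-2N<c\le T}\omega(c)\le(L+1)H\Lambda. \tag{6}$$
Indeed, if $d(c)=i\ge1$, no time strictly between $t$ and $\hat c$ has level below $i$. Thus $\hat c-t\le h_{i-1}=\omega(c)$. The case $c=T$ is immediate. The second bound holds because at most $\Lambda^i$ times have level $i$.

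### B. Information sent over the network

For every slot $s$, the cloud stores the state $\zeta_s$ at time $s$ of the plan that last wrote this slot. Beyond $T$ these states evolve under the input $b_T$. The nominal state is $z_t=\zeta_t$.

A *gate* at time $c$ is a box $\xi_c+\frac\rho2\mathbb B$. A plan $y$ *passes* it if its state $z_c(y)$ lies in the box. The key packet deletes all gates.

**Algorithm 2** (a later update $t$ of the same epoch).

1. Let $\mathcal F_t=\{y\in\mathcal Y(t,z_t):y_t=p_t\}$.
2. Visit the times $c$ of the chain from $T$ downwards, and form
$$S_c(t)=\{z_c(y):y\in\mathcal F_t\text{ passes the gates at all later chain times}\}\oplus\tfrac\rho2\mathbb B .$$
 *Place* the gate at $c$, by setting $\xi_c$ to the centroid of $S_c(t)$, if any of the following holds:
   - (i) there is no gate at $c$ yet;
   - (ii) the gate at the parent of $c$ has just been placed;
   - (iii) $\operatorname{vol}S_c(t)$ is at most $\frac78$ of its value at the last placement at $c$.
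3. Let $c^*$ be the latest time whose gate was placed in step 2, or $c^*=t+1$ if there is none.
4. Choose $y\in\mathcal F_t$ that passes all gates of the chain. Write it into the slots $t\le s<\hat c^*$.

The volumes and centroids are taken in $\mathbb R^n$ and are assumed to be computed exactly.

### C. Theoretical properties

**Lemma 2.** Suppose the gate at $c$ is placed at update $t'$, and let $t\in(t',c)$ be an update of the same epoch. Then every plan in $\mathcal F_t$ is the tail of a plan in $\mathcal F_{t'}$.

*Proof.* We claim that, from update $t'$ on, every $\zeta_s$ with $t'<s\le c$ is reachable from $(t',z_{t'})$ under (2), starting with the request of time $t'$. This holds just after $t'$, because that packet rewrites all slots up to $c$. A later update at time $t''<c$ writes a plan starting from $\zeta_{t''}$, so it preserves the claim. Now prepend the trajectory reaching $\zeta_t$ to any plan in $\mathcal F_t$. ∎

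**Lemma 3.** After the visit to $c$ in step 2, the set $S_c(t)$ is nonempty and $\xi_c$ is $\alpha$-deep in it. In particular, step 4 is feasible.

*Proof.* We use induction down the chain. The set $S_T(t)$ is nonempty because $p\in\mathcal F_t$. Suppose $S_c(t)\neq\emptyset$.

If the gate is placed, apply Lemma 1(a) with $S'=S$. Otherwise let $t'$ be the time of its last placement. By (ii), no later gate of the chain has moved since then. Lemma 2 gives $S_c(t)\subseteq S_c(t')$. Since (iii) fails, Lemma 1(a) applies again.

In both cases $\xi_c\in S_c(t)$. So some plan in $\mathcal F_t$ passes the gate at $c$ and all later gates, and the next set is nonempty. ∎

**Theorem 2.** Under the state margin (4), Algorithm 2 satisfies (R1) and (R2). For every planner and loss pattern, the number of slots written in an epoch is
$$O\big(N\,n^2\log^2N\,\log(N/\rho)\big).$$

*Proof.* *Step 1: constraints.* Each pair $(\zeta_s,b_s)$ comes from a plan. Hence it lies in $\mathcal Z_s$, and $\mathcal Y(s,\zeta_s)\neq\emptyset$.

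Each gate at a future time $c$ contains $\zeta_c$. Indeed, slot $c$ is rewritten whenever this gate is placed, and every plan written passes all gates of the chain.

Consider a packet with $\hat c^*\le T$. The gate at $\hat c^*$ has not moved, and it contains both $\zeta_{\hat c^*}$ and $z_{\hat c^*}(y)$. These two states therefore differ by at most $\rho$. All other transitions written by the packet are exact. By induction,
$$\|\zeta_{s+1}-\Phi\zeta_s-Bb_s\|_\infty\le\rho\qquad\text{for all }s.$$
Thus $x_t-z_t\in\mathcal E(\rho\mathbb B)$, and (4) gives (R1). Every packet writes at least the slots $t$ and $t+1$. So the transition following an update is exact, which gives (R2).

*Step 2: a potential for each gate.* If $\Lambda\ge H$, every packet has at most $2N+1\le2\Lambda$ slots, and the bound follows. Assume $\Lambda<H$. Then $L\ln(n+1)\le L\ln\Lambda\le2\ln H$.

Fix $c$ on the chain, and let $c_1=T,c_2,\dots,c_l$ be the later chain times in decreasing order. Then $l\le L$. Define
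$$P(t)=\{(z_{c_1}(y),\dots,z_{c_l}(y),z_c(y)):y\in\mathcal F_t\}\oplus\tfrac\rho2\mathbb B .$$
The set $S_c(t)$ is the slice of $P(t)$ over $\eta=(\xi_{c_1},\dots,\xi_{c_l})$. Let $M_c(t)$ be the supremum of the volumes of all such slices. This quantity does not depend on the gates. It satisfies $\rho^n\le M_c(t)\le3^n$, and by Lemma 2 it is nonincreasing along the placements at $c$.

Lemma 3 and repeated use of Lemma 1(b) show that $\eta$ is $\alpha^l$-deep in the projection of $P(t)$. Since $\alpha^{nL}\ge H^{-4n}$, Lemma 1(b) gives
$$H^{-4n}M_c(t)\le\operatorname{vol}S_c(t)\le M_c(t). \tag{7}$$

*Step 3: placements of one gate.* Split the placements at $c$ into *phases*, with a new phase starting whenever (i) or (ii) applies. Consider a phase with placements at times $t_1<\dots<t_q$. Each placement after the first is due to (iii). By (7) and $\ln\frac87\ge\frac18$,
$$\frac{q-1}{8}\le\ln\frac{M_c(t_1)}{M_c(t_q)}+4n\ln H .$$
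Let $a(c)$ be the number of placements at $c$ in the epoch, and $\varphi(c)$ the number of phases. Sum over the phases, using the monotonicity of $M_c$ and $1+32n\ln H\le\Lambda/2$. This gives
$$a(c)\le8n\ln(3/\rho)+\tfrac\Lambda2\,\varphi(c). \tag{8}$$

*Step 4: total traffic.* Put $W=\sum_c\omega(c)a(c)$. Apart from the first phase at $c$, every phase is started by a placement at the parent of $c$. A placement at $c'$ starts in this way a phase of at most one gate, namely its predecessor on the chain. The weight of that gate is at most $\omega(c')/\Lambda$. Hence
$$\sum_c\omega(c)\varphi(c)\le\Omega+W/\Lambda .$$
Combining this with (8) gives $W\le(16n\ln(3/\rho)+\Lambda)\,\Omega$.

By (6), the updates that place a gate write at most $W$ slots in total. An update $t$ that places none writes at most $\omega(t+1)$ slots, so these updates write at most $\Omega$ slots in total. With the key packet, the total is at most
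$$2N+1+\big(16n\ln(3/\rho)+\Lambda+1\big)(L+1)H\Lambda .$$
The result follows from $H<4N$, $\Lambda=O(n\log N)$ and $L=O(\log N)$. ∎

## VI. Tracking of steady states

The backup trajectories ignore the cost, so convergence needs a separate argument. It rests on the key packets. Let $\Gamma=(I-\Phi)^{-1}B$.

**Assumption 2.** The set $\mathcal Z_s=\mathcal Z$ is constant. The set $\mathcal V\subset\mathbb R^m$ is compact and convex, and $(\Gamma v,v)\in\operatorname{int}\mathcal Z$ for all $v\in\mathcal V$. The terminal set $\mathcal O$ consists of all $(z,v)$ with $v\in\mathcal V$ whose response to the constant input $v$ stays in $\mathcal Z$.

Let $\ell$ be a positive definite quadratic form. As in [20], the planner minimizes over $\mathcal Y(t,z_t)$ the cost
$$\sum_{s\ge t}\ell(z_s-\Gamma v_T,\,v_s-v_T)+\|\Gamma v_T-r_t\|_2^2 .$$
It proposes a minimizer whenever a key packet is due or the reference has changed since the last key packet. Otherwise it abstains.

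**Theorem 3.** Let Assumptions 1 and 2 hold, and use this planner with either encoder. If $r_t=r\in\Gamma\mathcal V$ for all large $t$, then $x_t\to r$.

*Proof.* We follow the argument of [20]. By Assumption 1 there are infinitely many key packets. From some epoch on, they are the only packets. Denote their times by $t_i$, their optimal costs by $J_i$ and their last inputs by $\bar v_i$. Put $\delta_i=z_{t_i}-\Gamma\bar v_i$.

Between $t_i$ and $t_{i+1}$ the nominal state follows the optimal plan exactly. Its tail is feasible at $t_{i+1}$, so $J_{i+1}\le J_i-\mu\|\delta_i\|_2^2$ for a constant $\mu>0$. Hence $\delta_i\to0$.

By Assumption 2 and the stability of $\Phi$, there are $\sigma,C>0$ with the following property. If $v\in\mathcal V$ and $\|z-\Gamma v\|_2\le\sigma$, then the constant input $v$ is a plan from $z$, with total stage cost at most $C\|z-\Gamma v\|_2^2$.

Write $r=\Gamma v_r$ with $v_r\in\mathcal V$, and take $v=(1-\lambda)\bar v_i+\lambda v_r$. Then $z_{t_i}-\Gamma v=\delta_i+\lambda(\Gamma\bar v_i-r)$. For a small fixed $\lambda>0$ and all large $i$, this constant input is a plan. Therefore
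$$J_i\le2C\|\delta_i\|_2^2+\big(2C\lambda^2+(1-\lambda)^2\big)J_i .$$
The factor in parentheses is below $1$ for small $\lambda$, so $J_i\to0$.

For $t_i\le s<t_{i+1}$, the cost $J_i$ bounds both $\mu\|z_s-\Gamma\bar v_i\|_2^2$ and $\|\Gamma\bar v_i-r\|_2^2$. Hence $z_s\to r$. Finally, $x_{t+1}-z_{t+1}=\Phi(x_t-z_t)$ for all large $t$, so $x_t\to r$. ∎

## VII. Lower bounds

In this section, encoders are deterministic and causal. They know all constraints, but not future proposals.

### A. Plants of arbitrary order

**Theorem 4.** There are absolute constants $c,\varepsilon_0>0$ such that, for every $N\ge6$ and $\varepsilon\le\varepsilon_0$, some single-input plant of order $O(\min\{N,\varepsilon^{-2}\})$ has the following properties.

(a) There are time-invariant polytopic constraints with input margin $\varepsilon$ for which every encoder satisfying (R1) and (R2′) overwrites, for some sequence of proposals, at least $c\min\{N,\varepsilon^{-2}\}$ entries per step on average.

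(b) Let the packets be bit strings. Let the actuator be any deterministic device that is not given the constraints. Suppose (R1) and (R2′) hold for all time-varying polytopic constraints with input margin $\varepsilon$. Then there are arbitrarily long loss-free runs with at least $c\min\{N,\varepsilon^{-2}\}$ bits per step on average.

Part (a) matches Theorem 1, since (R2) implies (R2′). Part (b) matches Remark 2 up to the length of one word.

*Proof.* Let $k=\min\{\lfloor(N-2)/4\rfloor,\lfloor\varepsilon_0^2/\varepsilon^2\rfloor\}$ and $n=2k+1$. Then $k\ge1$, $N\ge2n$ and $\varepsilon\sqrt k\le\varepsilon_0$. Every smallness condition below holds once $\varepsilon_0$ is small enough.

*The instance.* The plant is the shift register $x_t=(u_{t-n},\dots,u_{t-1})$, with $K=0$, $x_0=0$, zero initial buffer and $\mathcal O=\{0\}$. For a $k\times k$ matrix $G$ of spectral norm at most $1$, let $\mathcal L_G=\{(a,Ga):a\in\mathbb R^k\}$ and
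$$\mathcal X_G=\operatorname{conv}\Big(\big(\{1\}\times(\mathcal L_G\cap\tfrac12\mathbb B)\big)\cup\big([-1,\tfrac12]\times\mathbb B\big)\Big).$$
Take $\mathcal Z=\mathcal X_G\times[-1,1]$ and $\mathcal C=\mathcal Z\oplus\varepsilon\mathbb B$. Then (3) holds.

The planner works in rounds of $n$ steps. It requests $1$, then $a_1,\dots,a_k$, then the components of $Ga$, where
$$a\in Q_G=\{a:(a,Ga)\in\tfrac12\mathbb B\}.$$
Any prefix of a round extends to a plan, by completing the round and appending zeros. The planner proposes such a plan, chosen as a function of the requests so far. No packet is lost in the actual run.

For $0\le i\le k$, let $\beta^i\in\mathbb R^{2k}$ be the last $2k$ inputs that would be applied in the round if all packets after its first $i+1$ steps were lost. By (R1), the state at the end of that round would be within $\varepsilon$ of a point of $\mathcal X_G$. By (R2′), that point has first coordinate at least $1-2\varepsilon$. It therefore puts weight at most $4\varepsilon$ on the second set in the convex hull. Hence $\beta^i$ is within $5\varepsilon$ of $\mathcal L_G$.

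The differences $\Delta^i=\beta^i-\beta^{i-1}$ thus satisfy
$$\operatorname{dist}_\infty(\Delta^i,\mathcal L_G)\le10\varepsilon,\qquad \Delta^i_j=0\ \text{ for }j<i. \tag{9}$$

*Choice of the requests.* Put $\pi_i=\beta^{i-1}_i$, which is determined before $a_i$ is chosen. Let $V_i$ be the $(k-i)$-volume of the section of $Q_G$ with $a_1,\dots,a_i$ fixed, where $V_k$ is the indicator of $Q_G$. The map $a\mapsto(a,Ga)$ multiplies $k$-volumes by at most $2^{k/2}$, so (F3) gives $V_0\ge2^{-k/2}$.

We have $V_{i-1}=\int_{-1/2}^{1/2}V_i\,da_i$ and $\int_{-1/2}^{1/2}|a_i-\pi_i|^{-1/2}da_i\le2\sqrt2$. So the planner can choose $a_i$ with
$$V_i\,|a_i-\pi_i|^{1/2}\ge V_{i-1}/(2\sqrt2).$$
This yields $a\in Q_G$ with $\prod_i|a_i-\pi_i|\ge16^{-k}$. Each factor is at most $2$, so at least $k/2$ factors are at least $2^{-9}$. By (R2′), with $\delta=2^{-10}$,
$$I=\{i:|\Delta^i_i|\ge\delta\}\quad\text{satisfies}\quad|I|\ge k/2. \tag{10}$$

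*Part (a).* Take $G$ from (F4). Fix $i\in I$, and let $D$ be the number of nonzero components of $\Delta^i$. The packet for the request $a_i$ overwrites at least $D$ entries.

By (9), some $(f,Gf)$ is within $10\varepsilon$ of $\Delta^i$, and by (10) $\|f\|_2\ge\delta/2$. Splitting its components according to the support of $\Delta^i$ gives
$$\kappa\sqrt k\,\|f\|_2\le\|(f,Gf)\|_1\le\sqrt{2D}\,\|f\|_2+20\varepsilon k .$$
Thus $\sqrt{2D}\ge\kappa\sqrt k-40\varepsilon k/\delta\ge\kappa\sqrt k/2$. By (10), every round overwrites at least $\kappa^2k^2/16$ entries, and it lasts at most $3k$ steps.

*Part (b).* Use $J$ rounds, each with its own matrix from the spectral-norm unit ball $\mathcal G$. By (F5) and Markov's inequality, $4\sqrt k\,\mathcal G$ has Gaussian measure at least $\frac12$. The Gaussian density is below $\frac12$, so $\operatorname{vol}\mathcal G\ge(4\sqrt k)^{-k^2}$.

Call the sequence of packets in the loss-free run its *transcript*. The plant and actuator are deterministic, so the transcript determines all $\Delta^i$ and $I$ in every round.

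Fix a transcript and a round. Let $R$ be the matrix whose $i$th column is the first half of $\Delta^i$ for $i\in I$, and the $i$th unit vector otherwise. By (9) and (10), $R$ is triangular and $|\det R|\ge\delta^k$.

For $i\in I$, (9) places the $i$th column of $GR$ within Euclidean distance $20\varepsilon\sqrt k\le1$ of the second half of $\Delta^i$. The other columns lie in the Euclidean unit ball, whose volume is at most $(5/\sqrt k)^k$. The map $G\mapsto GR$ multiplies volumes by $|\det R|^k$. Hence the matrices compatible with the transcript lie in a set whose volume, relative to $\mathcal G$, is at most
$$(20/\delta)^{k^2}\,(20\varepsilon\sqrt k)^{k^2/2}\le2^{-6k^2}.$$
It follows that at least $2^{6Jk^2}$ different transcripts occur as the matrices range over $\mathcal G^J$.

There are at most $2^{2s+nJ}$ sequences of $nJ$ bit strings with total length at most $s$. Since $n\le3k\le3k^2$, some transcript has at least $\frac32Jk^2$ bits. This is at least $k/2$ bits per step. ∎

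*Remark 4 (large packets).* In this instance, replace $\mathcal L_G$ by the line of constant vectors and take $k=\lfloor(N-2)/4\rfloor$. For $\varepsilon<1/32$, one of the requests $a_1=\pm\frac12$ forces all $2k$ entries to change at once. So for the actuator (1), only the average packet size can be independent of $N$.

### B. Plants of fixed order

**Proposition 1.** Let $n,l\ge1$ satisfy $4nl\,3^l\rho\le1$ and $N\ge2nl+1$. There is a plant with $n$ states and $n$ inputs, and there are periodic polytopic constraints with state margin $\rho$, with the following property. Every encoder satisfying (R1) and (R2) writes, for some sequence of proposals, at least $nl/6$ slots per step on average.

*Proof.* Take $x_{t+1}=u_t$, $K=0$, $x_0=0$ and $\mathcal O=\{0\}$. Let
$$\mathcal Z_t=\{(z,v)\in\mathbb B:v-z\in\mathcal D_t\},\qquad \mathcal C_t=\mathcal Z_t\oplus(\rho\mathbb B\times\{0\}).$$
With $q=nl$, a period has three parts:

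- $q$ *decision steps* $(j,i)$, for $j\le n$ and $i\le l$ in lexicographic order. Here $\mathcal D_t$ is the segment $[-3^{-i},3^{-i}]$ on the $j$th axis.
- $q$ *hold steps*, with $\mathcal D_t=\{0\}$.
- One step with $\mathcal D_t=\mathbb R^n$, at which the planner requests $0$.

At decision step $(j,i)$, let $\chi$ be the $j$th component of the state. The planner requests that it change to $\chi\pm3^{-i}$. If all later packets were lost, (R1) would let this component move by less than $3^{-i}/2+2q\rho\le3^{-i}$ until the end of the hold steps. After the update, the $j$th entry of every hold slot must therefore lie strictly on the chosen side of $\chi$.

The planner chooses a side for which at least $q/2$ hold slots do not yet satisfy this. A period of $2q+1$ steps then requires at least $q^2/2$ writes. ∎

For fixed $n$, small $\rho$ and large $N$, the integer $l$ can be taken of order $\min\{N,\log(1/\rho)\}$. Theorem 2, together with the trivial bound $2N+1$, matches this up to a factor polylogarithmic in $N$.

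## VIII. Conclusions

For linear plants with bounded convex constraints known in advance, a constraint margin separates the average bandwidth of packetized MPC from its horizon. The controller keeps its long horizon and its immediate reaction, and the constraints hold under every loss pattern. With an input margin $\varepsilon$, the optimal worst-case traffic of deterministic encoders for single-input plants is $\Theta(\min\{N,\varepsilon^{-2}\})$ entries per step. For fixed plant order, traffic polylogarithmic in $N$ and logarithmic in the inverse state margin suffices.

The constants are not optimized, and the worst-case bounds improve on full packets only for long horizons. No experiments were carried out. It remains open whether the factor $n^2$ in Theorem 2 can be reduced to $n$, and whether its logarithms of $N$ can be removed.
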